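# The error in channel simulation between capacity and max-information: Exact order, and the exact constant for nonlattice channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the simulation of $n$ uses of a discrete memoryless channel with unlimited common randomness, at a rate $R$ strictly between its capacity and its max-information. Oufkir et al. [4] showed that the smallest worst-case total variation error decays exponentially and found the exponent $E(R)$. For every channel on finite alphabets and every such rate, we prove that the error is $\Theta\big(n^{-1/2-\kappa E'(R)}e^{-nE(R)}\big)$, where $\kappa\in\{0,\frac14,\frac12\}$ is given by a single-letter criterion. All three values occur. For Gallager-symmetric channels, the singular and nonsingular prefactors are those of channel coding, interchanged. We also show that the error equals its linear programming lower bound up to a factor $1+O(e^{-cn})$. Finally, we determine the leading constant under nonlattice and nondegeneracy conditions. For almost every channel with at least three outputs, these conditions hold throughout the range of rates considered.

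## 1 Introduction

In approximate *channel simulation*, Alice observes the input $x$ of a channel $W$ and sends Bob one of $M$ messages. Using the message and randomness shared with Alice, Bob must produce an output whose law is close to $W(\cdot\mid x)$ in total variation, for every $x$. We write $\epsilon^*(M,W)$ for the smallest achievable error, and $M^*_\epsilon(W)$ for the smallest number of messages that achieves error $\epsilon$.

For a memoryless channel $W^{\otimes n}$, the error vanishes at rates above the capacity $C$ [2]. It is eventually zero at rates above the max-information $I_{\max}=\log\sum_y\max_xW(y\mid x)$ [5]. For fixed $\epsilon$, Cao et al. [3] found the second-order term of $\log M^*_\epsilon(W^{\otimes n})$. Lungu, Wagner and Kontoyiannis [1] found the third-order term for Gallager-symmetric channels of positive dispersion, up to $O(\log\log n)$. They showed that singular channels are cheaper to simulate by $\frac12\log n$, as in exact synthesis [7], and they asked what happens without symmetry.

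Here we fix the rate rather than the error. For $C<R<I_{\max}$, Oufkir, Cao, Cheng and Berta [4] proved that

$$\epsilon^*\big(\lfloor e^{nR}\rfloor,W^{\otimes n}\big)=e^{-nE(R)+o(n)},\qquad E(R)=\max_{s\ge0}\,s\,(R-C_{1+s}),\tag{1}$$

where $C_\alpha$ is the Rényi capacity. In channel coding, the factor that multiplies the exponential was determined for symmetric channels by Altuğ and Wagner [6], and it depends on singularity.

Two obstacles stand in the way of such a result for simulation. First, the one-shot bounds of [3, 8] lose $\log\log\frac1\delta$ nats in return for an additional error $\delta$. When $\delta$ is exponentially small, this loss is about $\log n$, which exceeds the effect to be measured. Second, without symmetry, neither the hardest input nor the best codebook distribution is known.

In this work we overcome both. For every channel on finite alphabets and every $R\in(C,I_{\max})$, Theorem 4.3 gives

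$$\epsilon^*\big(\lfloor e^{nR}\rfloor,W^{\otimes n}\big)=\Theta\Big(n^{-\frac12-\kappa E'(R)}\,e^{-nE(R)}\Big),\qquad\kappa\in\{0,\tfrac14,\tfrac12\}.\tag{2}$$

The same theorem shows that non-signalling assistance reduces the error by at most an exponentially small fraction of its value. Symmetric channels have $\kappa=\frac12$ if singular and $\kappa=0$ otherwise. The reversal between coding and simulation noted in [1] thus becomes an exchange of prefactors; see Table 1. The value $\kappa=\frac14$ occurs only for asymmetric channels. For channels that are nonlattice in the sense of Definition 5.1, Theorem 5.2 identifies the limit of the normalised error in (2).

| Problem | Singular channels | Nonsingular channels |
|---|---|---|
| Coding, between the critical rate and $C$ [6] | $n^{-1/2}$ | $n^{-(1+s)/2}$ |
| Simulation, between $C$ and $I_{\max}$ | $n^{-(1+s)/2}$ | $n^{-1/2}$ |

*Table 1: Order of the prefactor of the optimal error for Gallager-symmetric channels. In each row, $s$ is the absolute slope of the relevant error exponent.*

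Several ingredients have precedents. We select a codeword by an optimal coupling, whose value is given by Strassen's theorem [9]. The same selection problem has been studied in speculative decoding [10, 11]. Non-product output distributions were used in coding converses by Polyanskiy [12] and by Tomamichel and Tan [13], and Moulin [14] bounded the constant term for coding at fixed error. Our constructions refine the "mass-shaving" and "mass-erasure" procedures of [1], and our change of measure is that of Bahadur and Rao [15].

## 2 Notations, definitions and problem setup

### 2.1 Notations and definitions

The alphabets $\mathcal X,\mathcal Y$ are finite, $W$ has no all-zero column, and $W_x=W(\cdot\mid x)$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $P_{x^n}$ is the type of $x^n$. The letters $c,K$ denote positive constants that do not depend on $n$ or on the sequences involved, and may change from line to line. Estimates are for all large $n$. "Symmetric" means Gallager-symmetric, as in [1].

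The Rényi capacity $C_\alpha=\min_Q\max_xD_\alpha(W_x\|Q)$ is continuous and nondecreasing on $[1,\infty]$, with $C_1=C$ and $C_\infty=I_{\max}$ [16]. We fix a rate $R\in(C,I_{\max})$ throughout.

For $s\ge0$ and a p.m.f. $Q$ of full support on $\mathcal Y$, define

$$i(x,y)=\log\frac{W(y\mid x)}{Q(y)},\qquad\Lambda_x=\log\mathbb E_{W_x}\big[e^{s\,i(x,Y)}\big],\qquad\Lambda=\max_x\Lambda_x.$$

We use $i(x,y)$ only where $W(y\mid x)>0$. The *tilted channel* is

$$V(y\mid x)=W(y\mid x)\,e^{s\,i(x,y)-\Lambda_x}.$$

An input $x$ is *tight* if $\Lambda_x=\Lambda$, and *flat* if $i(x,\cdot)$ is constant on the support of $W_x$. Let $\mathcal T$ be the set of tight inputs. Writing $P\cdot V$ for the joint law and $PV$ for its output marginal, put

$$\Pi=\big\{P\in\mathcal P(\mathcal T):\ PV=Q,\ \ \mathbb E_{P\cdot V}[i(X,Y)]=R\big\}.$$

**Lemma 2.1.** *There is exactly one pair $(s,Q)$ with $s>0$ for which $\Pi\neq\emptyset$. For this pair, $E(R)=sR-\Lambda>0$ and $E'(R)=s$. Every $P\in\Pi$ charges a non-flat input, and charges at least two inputs.*

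The proof is in the Appendix. From now on $(s,Q)$ is this pair. Let $\mathcal U\subseteq\mathcal T$ be the set of *used* inputs, namely the union of the supports of the members of $\Pi$. Fix $P^\circ\in\Pi$ with support $\mathcal U$, and set

$$f(y)=\mathbb E_{P^\circ\cdot V}[i(X,Y)\mid Y=y],\qquad\xi(x,y)=i(x,y)-f(y).$$

Then $\mathbb E_Q[f]=R$.

A set of inputs is *singular* if, in each column of $W$, the nonzero entries belonging to these inputs are equal. The channel is singular if $\mathcal X$ is. Since $P^\circ V=Q$, every column has a nonzero entry in $\mathcal U$. If $\mathcal U$ is singular, we denote that entry by $w(y)$. In this case $f=\log(w/Q)$ and $\xi(x,y)=\log\frac{W(y\mid x)}{w(y)}$, and Lemma 2.1 gives $\mathrm{Var}_Q(f)>0$.

**Definition 2.2.** The *singularity index* of $W$ at rate $R$ is

- $\kappa=\frac12$, if $\mathcal T$ is singular;
- $\kappa=\frac14$, if $\mathcal U$ is singular, $\mathcal T$ is not, and $\mathbb E_{V_x}[\xi(x,Y)]=0$ for every $x\in\mathcal T$;
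- $\kappa=0$ otherwise.

**Remark 2.1.** Let $W$ be symmetric. The p.m.f. proportional to $\big(\sum_xW(y\mid x)^{1+s}\big)^{1/(1+s)}$ is constant on each class of outputs, makes every input tight, and equals $PV$ for uniform $P$. By inequality (13) in the Appendix, it is $Q$. The function $f$ is also constant on classes when $P^\circ$ is uniform, and the law of $(f(Y),i(x,Y))$ under $V_x$ does not depend on $x$. Hence $\mathcal U=\mathcal T=\mathcal X$, and $\kappa$ is $\frac12$ or $0$ according as $W$ is singular or not.

**Remark 2.2.** The value $\kappa=\frac14$ occurs. For $r_2\in(0,1)$, let $r_1>1$ solve $r_1^2\log r_1+r_2^2\log r_2=0$. The ratio $(r_1+r_2-1)/(r_1^2+r_2^2-1)$ tends to $\infty$ as $r_2\to0$ and to $1$ as $r_2\to1$. Choose $r_2$ so that it equals $\sqrt2$, let $\bar p=1-p=1/(r_1+r_2)$, and add one input to an erasure channel:

$$W=\begin{pmatrix}\bar p&p&0\\0&p&\bar p\\\bar p\,r_1&0&\bar p\,r_2\end{pmatrix},\qquad p\approx0.265.$$

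Take $s=1$ and $Q\propto(\bar p/\sqrt2,\ p,\ \bar p/\sqrt2)$. By the choice of $r_2$, all three inputs are tight. The only solution of $PV=Q$ is $P=(\frac12,\frac12,0)$. The third row of $V$ is proportional to $(r_1^2,0,r_2^2)$, so $\xi$ has mean zero under it. The rate $R=\mathbb E_Q[\log(w/Q)]$ satisfies $C\le\Lambda<R<\log\sum_yw(y)\le I_{\max}$. At this rate $\kappa=\frac14$.

### 2.2 Problem setup

**Definition 2.3.** A *size-$M$ simulation code* consists of a random variable $U$ independent of the input, an encoder mapping $(x,U)$ to a message in $[M]$, and a decoder mapping the message and $U$ to $\mathcal Y$. If $\tilde W$ is the induced channel, the *error* of the code is $\max_x\|\tilde W_x-W_x\|_{\rm TV}$. The infimum of the error over all size-$M$ codes is $\epsilon^*(M,W)$.

For real $M>0$, define

$$\epsilon_{\rm LP}(M,W)=\min_{q\in\mathcal P(\mathcal Y)}\ \max_x\ \sum_y\big(W(y\mid x)-Mq(y)\big)_+.$$

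This is a linear program in $Mq$, and its value is convex and nonincreasing in $M$. For integer $M$ it is the optimal error with non-signalling assistance [3, 4]. Its inverse is the quantity $L^\epsilon(W)$ of [1].

Every code satisfies $\tilde W(y\mid x)\le Mq(y)$, where $q$ is the law of the decoder's output on an independent uniform message. Therefore

$$\epsilon^*(M,W)\ge\epsilon_{\rm LP}(M,W).\tag{3}$$

For the channel $W^{\otimes n}$ we use the abbreviations

$$t=\sum_{j=1}^ni(x_j,y_j)-\log M,\qquad F=\sum_{j=1}^nf(y_j)-\log M,\qquad\xi=t-F,\qquad Z=\sqrt n\,(P_{y^n}-Q).$$

To an input sequence we attach the nonnegative numbers

$$\ell=\sum_{j=1}^n(\Lambda-\Lambda_{x_j}),\qquad\rho=\sqrt n\ \mathrm{dist}(P_{x^n},\Pi).$$

Let $\mathbb E_{x^n}$ denote expectation under $V^{\otimes n}(\cdot\mid x^n)$, and let $\psi(t,a)=e^{-st}(1-ae^{-t})_+$. Writing $q=g\,Q^n$ and changing measure from $W$ to $V$ gives

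$$\epsilon_{\rm LP}(M,W^{\otimes n})=M^{-s}e^{n\Lambda}J_n,\qquad J_n=\min_{g\ge0,\ \mathbb E_{Q^n}[g]\le1}\ \max_{x^n}\ e^{-\ell}\,\mathbb E_{x^n}\big[\psi(t,g(Y^n))\big].\tag{4}$$

It remains to show that (3) is nearly an equality, and to evaluate $J_n$.

## 3 One-shot upper bound: Tightness of the linear program

A random codebook can fail in two ways. It may contain too few copies of the most informative outputs, which is the error measured by $\epsilon_{\rm LP}$. It may also contain no suitable output at all, which is the source of the $\log\log\frac1\delta$ loss. We guard against the second failure by reserving a small part of the codebook for a coarse simulation. This needs far fewer codewords, so it can be repeated many times.

**Lemma 3.1.** *Let $W$ be any channel and $\delta\in(0,1)$, and let $L>0$ satisfy $\epsilon_{\rm LP}(L,W)\le\delta/4$. For every integer $M\ge1$,*

$$\epsilon^*(M,W)\le\max\Big\{\epsilon_{\rm LP}\big((1-\delta)^2M,W\big),\ \exp\Big(-\frac{\delta^2M}{4L}\Big)\Big\}.$$

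*Proof.* Let $q_1$ and $q_0$ be optimal in the linear programs of sizes $(1-\delta)^2M$ and $L$, and put $q=(1-\delta)q_1+\delta q_0$. The common randomness includes a list $\mathcal C$ of $M$ independent samples from $q$.

Fix $x$. By the max-flow min-cut form of Strassen's theorem [9], there is a coupling of $\mathcal C$ with $Y\sim W_x$ such that

$$\mathbb P(Y\notin\mathcal C)=\max_{\mathcal A\subseteq\mathcal Y}\big[W_x(\mathcal A)-\mathbb P(\mathcal C\text{ meets }\mathcal A)\big].$$

Alice draws $Y$ from its conditional law given $\mathcal C$, using further randomness that may be included in $U$. She sends an index of $Y$ in $\mathcal C$ if there is one, and any index otherwise. Bob outputs the indexed entry. The error at $x$ is at most $\mathbb P(Y\notin\mathcal C)$.

Put $a=Mq(\mathcal A)$. The bracket is at most $W_x(\mathcal A)-(1-e^{-a})$, and there are three cases.

- If $a\le\delta$, then $1-e^{-a}\ge(1-\delta)a\ge(1-\delta)^2Mq_1(\mathcal A)$. The bracket is at most $\epsilon_{\rm LP}((1-\delta)^2M,W)$.
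- If $\delta<a\le\delta^2M/(4L)$, then $Lq_0(\mathcal A)\le\delta/4$. Thus $W_x(\mathcal A)\le\delta/2\le1-e^{-\delta}$, and the bracket is nonpositive.
- If $a>\delta^2M/(4L)$, the bracket is at most $e^{-a}\le\exp(-\delta^2M/(4L))$. $\square$

## 4 General channels: The order of the error

In this section $\log M=nR+O(\sqrt n)$, and we put $b=n^{1/2-\kappa}$.

The number $b$ is the precision with which $t$ can be predicted from the output alone. The error comes from pairs with $t$ near zero, so it is enough to favour the outputs with $|F|$ of order $b$. These have $Q^n$-probability of order $n^{-\kappa}$, which allows $g$ to be of order $n^\kappa$ on them.

**Lemma 4.1.** *There is a function $g_0\ge0$ with $\mathbb E_{Q^n}[g_0]\le1$ such that, for every $\delta\in(0,1]$ and every $x^n$,*

$$e^{-\ell}\,\mathbb E_{x^n}[\psi(t,\delta g_0)]\le K_\delta\,n^{-1/2-\kappa s}\,(1+\rho)^{-s/2}.$$

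*Proof.* Take

$$g_0=c\,n^\kappa\,(1+|Z|)^3\Big(1+\frac{|F-\kappa\log n|}{b}\Big)^{-2}.$$

If $\kappa=0$, its mean is at most $cK$, because $Z$ has bounded moments under $Q^n$. If $\kappa>0$, then $\mathrm{Var}_Q(f)>0$. Summing Lemma A.1(ii) over unit intervals for $F$ bounds the mean by $cKn^\kappa b/\sqrt n=cK$. Choose $c$ so that the mean is at most $1$.

Fix $x^n$, and let $k$ be the number of positions $j$ at which $\xi(x_j,\cdot)$ is not identically zero. We claim that

$$|\mathbb E_{x^n}[\xi]|+\sqrt{k+1}\le Kb\,(1+\ell)(1+\rho).\tag{5}$$

At most $K\ell$ letters of $x^n$ lie outside $\mathcal T$, and at most $K\sqrt n\,\rho$ lie outside $\mathcal U$.

- If $\kappa=\frac12$, then $\xi(x,\cdot)=0$ on $\mathcal T$. Both $k$ and $|\mathbb E_{x^n}[\xi]|$ are at most $K\ell$.
- If $\kappa=\frac14$, then $\xi(x,\cdot)$ vanishes on $\mathcal U$ and has mean zero on $\mathcal T$. Hence $k\le K\sqrt n\,\rho$ and $|\mathbb E_{x^n}[\xi]|\le K\ell$.
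- If $\kappa=0$, then $k\le n$. Also $\mathbb E_{x^n}[\xi]/n$ is a linear function of $P_{x^n}$ that vanishes on $\Pi$, so $|\mathbb E_{x^n}[\xi]|\le K\sqrt n\,\rho$.

This proves (5). Now put $u=t-\kappa\log n$ and

$$H=1+\Big|\Big(Z-\mathbb E_{x^n}[Z],\ \frac{t-\mathbb E_{x^n}[t]}{\sqrt n},\ \frac{\xi-\mathbb E_{x^n}[\xi]}{\sqrt{k+1}}\Big)\Big|,\qquad\Xi=(1+|u|)(1+\ell)H.$$

Since $F-\kappa\log n=u-\xi$, inequality (5) gives

$$1+|F-\kappa\log n|/b\le K(1+\rho)\,\Xi.$$

By Hoffman's bound [17], the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Applied to $\Pi$, this gives

$$1+\rho\le K\big(1+\ell+|\mathbb E_{x^n}[Z]|+|\mathbb E_{x^n}[t]|/\sqrt n\big)\le K(1+|Z|)\,\Xi.$$

The last two displays imply $g_0\ge c\,n^\kappa(1+\rho)\,\Xi^{-5}$.

Wherever $\psi(t,\delta g_0)>0$ we have $e^t>\delta g_0$, and therefore $e^{-u}\le K_\delta\,\Xi^5/(1+\rho)$. Write $e^{-su}$ as $e^{-s|u|/2}(e^{-u})^{s/2}$ for $u\ge0$, and as $e^{-s|u|/2}(e^{-u})^{3s/2}$ for $u<0$. Since $\psi\le n^{-\kappa s}e^{-su}$, we obtain

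$$\psi(t,\delta g_0)\le K_\delta\,n^{-\kappa s}(1+\rho)^{-s/2}(1+\ell)^{8s}\,H^{8s}e^{-s|u|/4}.$$

The factor $e^{-\ell}(1+\ell)^{8s}$ is bounded, so it suffices to show that

$$\mathbb E_{x^n}\big[H^{8s}e^{-s|u|/4}\big]\le K/\sqrt n.\tag{6}$$

A flat input has $i(x,y)=\Lambda_x/s\le\Lambda/s<R$. Hence there is $c_0>0$ such that $u\le-cn$ surely whenever $x^n$ has fewer than $c_0n$ non-flat letters. In that case (6) holds because $H\le K\sqrt n$. Otherwise the variance of $t$ is at least $cn$, and (6) follows by summing Lemma A.1(ii) over unit intervals for $u$. $\square$

**Lemma 4.2.** $J_n\ge c\,n^{-1/2-\kappa s}$.

*Proof.* We construct a random input $X^n\in\mathcal T^n$, with output $Y^n$ through $V^{\otimes n}$, and constants $c_1\in(0,1)$ and $K_0$ with the following property. For every $v\in[0,\log n]$ there is a set $\mathcal B\subseteq\mathcal Y^n$ such that

$$Q^n(\mathcal B)\ge c_1n^{-\kappa},\qquad\mathbb P\big(Y^n=y^n,\ t\in[v,v+K_0]\big)\ge\frac{c_1}{b}\,Q^n(y^n)\quad\text{for }y^n\in\mathcal B.\tag{7}$$

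This suffices. Take $v=\log(4n^\kappa/c_1)$ and any admissible $g$. By Markov's inequality, $g\le e^v/2$ on a subset of $\mathcal B$ of $Q^n$-probability at least $c_1n^{-\kappa}/2$. On that subset, $t\in[v,v+K_0]$ implies $\psi(t,g)\ge cn^{-\kappa s}$. Since $\ell=0$ on $\mathcal T^n$, averaging over $X^n$ gives $J_n\ge cn^{-\kappa-\kappa s}/b$, as claimed.

Below we use that $\mathbb E_{Q^n}[F]=O(\sqrt n)$.

*Case 1: $\mathcal U$ is nonsingular.* Here $\kappa=0$. Let $X^n$ be i.i.d. with law $P^\circ$, so that $Y^n\sim Q^n$, and let $\mathcal B=\{|Z|\le1\}$. Given $Y^n=y^n\in\mathcal B$, the variable $t$ is a sum of independent bounded terms, shifted by a constant. It has mean $F=O(\sqrt n)$ and variance of order $n$. Lemma A.1(i) gives (7).

*Case 2: $\mathcal T$ is singular.* Here $\kappa=\frac12$ and $b=1$. With the same input, $t=F$. The set $\mathcal B=\{F\in[v,v+K_0]\}$ has probability at least $c/\sqrt n$ by Lemma A.1(i).

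*Case 3: $\mathcal U$ is singular and $\mathcal T$ is not.* Choose $x_0\in\mathcal T$ with $\xi(x_0,\cdot)\not\equiv0$, and let $d=\mathbb E_{V_{x_0}}[\xi(x_0,Y)]$. If $\kappa=\frac14$, then $d=0$. If $\kappa=0$, choose $x_0$ so that $d\ne0$.

For $a\in[1,2]$, let $X^n$ be i.i.d. with law

$$P_a=(1-a/\sqrt n)\,P^\circ+(a/\sqrt n)\,\delta_{x_0}.$$

Put $Q_a=P_aV$, and consider $y^n$ with $|Z|\le K_1$, where $K_1$ is a large constant. Both $Q_a$ and $P_{y^n}$ are within $O(n^{-1/2})$ of $Q$, so $Q_a^n(y^n)\ge c\,Q^n(y^n)$.

Given $Y^n=y^n$, the events $\{X_j=x_0\}$ are independent, with probabilities $aV(y_j\mid x_0)/(\sqrt n\,Q_a(y_j))$. Only these positions contribute to $\xi$. Thus $\xi$ has conditional variance of order $\sqrt n$, and conditional mean

$$a\sqrt n\sum_y\frac{P_{y^n}(y)}{Q_a(y)}V(y\mid x_0)\,\xi(x_0,y)=ad\sqrt n+O(1).$$

Lemma A.1(i) now shows that

$$\mathbb P\big(Y^n=y^n,\ t\in[v,v+K_0]\big)\ge c\,n^{-1/4}Q^n(y^n)\quad\text{if }\ |v-F-ad\sqrt n|\le n^{1/4}.\tag{8}$$

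If $d=0$, take $a=1$ and $\mathcal B=\{|Z|\le K_1,\ |F-v|\le n^{1/4}\}$. Parts (i) and (ii) of Lemma A.1 give $Q^n(\mathcal B)\ge(c-K/K_1)n^{-1/4}$, with $c,K$ independent of $K_1$. For large $K_1$, this and (8) give (7).

If $d\ne0$, draw $a$ uniformly from $[1,2]$ and take

$$\mathcal B=\Big\{|Z|\le K_1,\ \ \frac{v-F}{d\sqrt n}\in\Big[\frac54,\frac74\Big]\Big\}.$$

In the same way, $Q^n(\mathcal B)\ge c$ for large $K_1$. For each $y^n\in\mathcal B$, the condition in (8) holds on a set of values of $a$ of length at least $cn^{-1/4}$. Averaging (8) over $a$ gives (7) with $b=\sqrt n$. $\square$

**Theorem 4.3.** *Let $W$ be any channel on finite alphabets and let $C<R<I_{\max}$. Let $s=E'(R)$, and let $\kappa$ be the singularity index at rate $R$. If the integers $M=M_n$ satisfy $\log M=nR+O(\sqrt n)$, then for some $c>0$,*

$$\epsilon^*(M,W^{\otimes n})=\big(1+O(e^{-cn})\big)\,\epsilon_{\rm LP}(M,W^{\otimes n})=\Theta\big(n^{-1/2-\kappa s}M^{-s}e^{n\Lambda}\big).$$

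*In particular, (2) holds.*

*Proof.* Abbreviate $\epsilon_{\rm LP}(M)=\epsilon_{\rm LP}(M,W^{\otimes n})$. Its order follows from (4) and Lemmas 4.1 and 4.2. These also apply to $M/2$, so $\epsilon_{\rm LP}(M/2)\le K\epsilon_{\rm LP}(M)$.

Choose $R'\in(\Lambda/s,R)$ and put $L=e^{nR'}$. Taking $g=1$ in (4) shows that $\epsilon_{\rm LP}(L)\le L^{-s}e^{n\Lambda}$, which is exponentially small. For small $c>0$, the choice $\delta=e^{-cn}$ therefore satisfies both $\epsilon_{\rm LP}(L)\le\delta/4$ and $\delta^2M/L\ge e^{cn}$.

The second term in Lemma 3.1 is then doubly exponentially small, and so it is less than $\epsilon_{\rm LP}(M)$. By monotonicity and convexity, the first term is at most

$$\epsilon_{\rm LP}\big((1-2\delta)M\big)\le(1-4\delta)\,\epsilon_{\rm LP}(M)+4\delta\,\epsilon_{\rm LP}(M/2)\le(1+K\delta)\,\epsilon_{\rm LP}(M).$$

Together with (3), this proves the theorem. $\square$

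Solving for $M$ gives the third-order expansion at exponentially small error.

**Corollary 4.4.** *Under the same assumptions on $W$ and $R$, with $\epsilon_n=e^{-nE(R)}$,*

$$\log M^*_{\epsilon_n}(W^{\otimes n})=nR-\Big(\frac1{2s}+\kappa\Big)\log n+O(1).$$

## 5 Nonlattice channels: The exact constant

For $P\in\Pi$, consider the bipartite graph on $\mathrm{supp}(P)$ and $\mathcal Y$ whose edges are the pairs with $W(y\mid x)>0$. A *row difference* is a difference between the values of $i$ on two edges with the same input. A *column difference* is defined likewise for two edges with the same output.

**Definition 5.1.** The channel is *nonlattice at rate $R$* if, for every $P\in\Pi$, this graph is connected and the row differences generate a dense subgroup of $\mathbb R$, and if one of the following holds.

- **(S)** $W$ is singular.
- **(N)** For every $P\in\Pi$, the column differences generate a dense subgroup of $\mathbb R$, and $i$ is not, on the edges, a function of $x$ plus a function of $y$.

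We have $\kappa=\frac12$ in case (S) and $\kappa=0$ in case (N).

**Remark 5.1.** Suppose that $W$ has positive entries and that, for each pair $x\ne x'$, the numbers

$$\log\frac{W(y\mid x)\,W(y'\mid x')}{W(y'\mid x)\,W(y\mid x')},\qquad y,y'\in\mathcal Y,$$

generate a dense subgroup of $\mathbb R$. Every $P\in\Pi$ charges two inputs, so $W$ is nonlattice of type (N) at every rate in $(C,I_{\max})$. When $|\mathcal Y|\ge3$, almost every channel has this property.

The constant is the value of a Gaussian problem that does not involve $n$. Let $\mathbb Y=\{z\in\mathbb R^{\mathcal Y}:\sum_yz_y=0\}$. For a Gaussian vector $(S,T)$, with $T$ scalar and $\mathrm{Var}(T)>0$, define its *slice* to be the finite measure

$$p_T(0)\,\mathbb P(S\in\cdot\mid T=0),$$

where $p_T$ is the density of $T$.

Let $m_x$ and $\Sigma_x$ be the mean and covariance of $(\mathbf 1_Y,i(x,Y))$ under $V_x$, where $\mathbf 1_y$ is the indicator vector of $y$. Put

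$$\mathcal H=\Big\{h\in\mathbb R^{\mathcal T}:\ \sum_xh_x=0,\ \ h_x\ge0\text{ for }x\notin\mathcal U\Big\}.$$

For $P\in\Pi$ and $h\in\mathcal H$, let $\nu_{P,h}$ be the slice of the Gaussian law on $\mathbb Y\times\mathbb R$ with mean $\sum_xh_xm_x$ and covariance $\sum_xP(x)\Sigma_x$. This law is the limit of $(Z,t/\sqrt n)$ for inputs of type $P+h/\sqrt n$ when $\log M=nR+o(\sqrt n)$.

Let $Z_0\sim\mathcal N(0,\mathrm{diag}(Q)-QQ^{\mathsf T})$.

- In case (N), let $\gamma$ be the law of $Z_0$, and let $\beta=\frac1{s(1+s)}$.
- In case (S), let $\gamma$ be the slice of $(Z_0,\langle f,Z_0\rangle)$, and let $\beta=\frac1s$.

A null vector $(\phi,a)$ of $\sum_xP(x)\Sigma_x$ makes $\phi(y)+a\,i(x,y)$ a function of $x$ on the edges. So in case (N) this covariance is nondegenerate on $\mathbb Y\times\mathbb R$. In case (S), the first component $S$ is nondegenerate on $\mathbb Y$ and $T=\langle f,S\rangle$. In both cases $\nu_{P,h}$ has a continuous positive density $r_{P,h}$ with respect to $\gamma$, and the map $(P,h)\mapsto r_{P,h}$ is bounded and continuous into $L^1(\gamma)$. Define

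$$\|r\|=\Big(\int r^{\frac1{1+s}}\,d\gamma\Big)^{1+s},\qquad A=\sup\big\{\|r\|:\ r\in\mathrm{conv}\{r_{P,h}:P\in\Pi,\ h\in\mathcal H\}\big\}.\tag{9}$$

Then $0<A<\infty$. Since $\|\cdot\|$ is continuous on $L^1(\gamma)$, allowing arbitrary mixtures does not change $A$. Hölder's inequality gives

$$\|r\|=\min\Big\{\int r\,G^{-s}\,d\gamma:\ G>0,\ \int G\,d\gamma\le1\Big\},\tag{10}$$

with minimiser $G\propto r^{1/(1+s)}$.

**Theorem 5.2.** *Let $C<R<I_{\max}$, and let $W$ be nonlattice at rate $R$. If $\log M=nR+o(\sqrt n)$, then*

$$\epsilon^*(M,W^{\otimes n})=\big(\beta A+o(1)\big)\,n^{-1/2-\kappa s}M^{-s}e^{n\Lambda}.$$

*Consequently, the remainder in Corollary 4.4 is $\frac1s\log(\beta A)+o(1)$.*

*Proof.* Put $N_n=n^{1/2+\kappa s}$ and $u=t-\kappa\log n$. By (4) and Theorem 4.3, it suffices to prove that $N_nJ_n\to\beta A$.

*Upper bound.* Fix $\delta\in(0,\frac14)$. By Lemma 4.1, there is $B$ such that

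$$N_ne^{-\ell}\,\mathbb E_{x^n}[\psi(t,\delta g_0)]\le\delta\qquad\text{whenever }\rho>B.$$

Let $\mathcal G$ be the convex set of continuous functions on $\mathbb Y$ that are bounded, bounded away from zero, and satisfy $\int G\,d\gamma\le1$. For a mixture $r$ over the compact set $\Pi\times\{h\in\mathcal H:|h|\le B\}$, truncating the minimiser in (10) shows that the infimum over $\mathcal G$ is still $\|r\|$. The integral in (10) is convex in $G$, and is linear and weakly continuous in the mixing measure. The minimax theorem [18] therefore provides $G\in\mathcal G$ with

$$\int G^{-s}\,d\nu_{P,h}\le A+\delta\qquad\text{for all }P\in\Pi,\ h\in\mathcal H,\ |h|\le B.$$

Put $G_\delta=(1-2\delta)G$ and $g=g_1+\delta g_0$, where

$$g_1=G_\delta(Z)\quad\text{in case (N)},\qquad g_1=e^F\,\mathbb I\{e^F\le\sqrt n\,G_\delta(Z)\}\quad\text{in case (S)}.$$

Then $\mathbb E_{Q^n}[g_1]\to\int G_\delta\,d\gamma\le1-2\delta$, by the central limit theorem in case (N) and by Lemma A.2 in case (S). So $g$ is admissible for large $n$.

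Consider any sequence of inputs with $\rho\le B$. Along a subsequence, $P_{x^n}=P_n+h_n/\sqrt n$ with $P_n\in\Pi$, $P_n\to P$, $h_n\to h$ and $|h|\le B$. In case (S) we have $t=F$, and so

$$\psi(t,g_1)=n^{-s/2}e^{-su}\,\mathbb I\{e^u>G_\delta(Z)\}.$$

The condition on row differences allows us to apply Lemma A.2 to $(Z,u)$. We also have

$$\int\psi(u,a)\,du=\frac{a^{-s}}{s(1+s)},\qquad\int_{\log a}^\infty e^{-su}\,du=\frac{a^{-s}}s.$$

It follows that $N_n\mathbb E_{x^n}[\psi(t,g_1)]$ has a finite limit, which equals $\beta\int G_\delta^{-s}d\nu_{P,h}$ when $h\in\mathcal H$. If $h\notin\mathcal H$, then $h$ charges an input outside $\mathcal T$, and $e^{-\ell}\to0$. Since $\psi$ is nonincreasing in its second argument,

$$\limsup_nN_nJ_n\le\max\big\{\delta,\ \beta(1-2\delta)^{-s}(A+\delta)\big\}.$$

Now let $\delta\to0$.

*Lower bound.* Fix $P\in\Pi$ with support $\mathcal U$, and $h\in\mathcal H$. For large $n$, $P_n=P+h/\sqrt n$ is a p.m.f. on $\mathcal T$. Put $D_n=\sqrt n\,(P_{x^n}-P_n)$. Under $(P_n\cdot V)^n$, the vector $(D_n,Z,t/\sqrt n)$ converges to a Gaussian vector $(D,S,T)$. Almost surely $h+D\in\mathcal H$, and the slice of $(S,T)$ given $D$ is $\nu_{P,h+D}$.

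Let $\chi\ge0$ be continuous and compactly supported, with $\mathbb E[\chi(D)]=1$. Define

$$\mu_n(x^n)=P_n^n(x^n)\,\chi(D_n),\qquad r=\mathbb E\big[\chi(D)\,r_{P,h+D}\big].$$

The total mass $|\mu_n|$ tends to $1$. For $a\ge0$, put

$$\phi_{y^n}(a)=\frac1{Q^n(y^n)}\sum_{x^n}\mu_n(x^n)\,V^{\otimes n}(y^n\mid x^n)\,\psi(t,a).$$

Suppose that $Z\to z$ along a sequence of outputs. A Taylor expansion shows that $(P_nV)^n(y^n)/Q^n(y^n)$ tends to the ratio at $z$ of the densities of $S$ and $Z_0$. Given $Y^n=y^n$, the inputs are independent. The conditional mean of $(D_n,t/\sqrt n)$ is affine in $Z$, so it coincides with the linear regression on $Z$. Hence the conditional mean and covariance converge to those of $(D,T)$ given $S=z$.

In case (N), the condition on column differences lets us apply Lemma A.2 to this conditional law. With Bayes' rule, it gives

$$N_n\,\phi_{y^n}(a)\to\beta\,r(z)\,a^{-s}\qquad\text{for each }a>0.\tag{11}$$

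In case (S), we have $\phi_{y^n}(a)=r_n(y^n)\,\psi(F,a)$, where $r_n=\mu_nV^{\otimes n}/Q^n$. The ordinary central limit theorem shows that $r_n(y^n)$ converges to a continuous function of $z$, which equals $r$ on the hyperplane $\langle f,z\rangle=0$.

Both conclusions persist under finite convex combinations of the pairs $(\mu_n,r)$, and we now allow such combinations. For every $\lambda>0$, the definition of $J_n$ gives

$$|\mu_n|\,N_nJ_n\ge\mathbb E_{Q^n}\Big[\min_{a\ge0}\big(N_n\phi_{Y^n}(a)+\lambda a\big)\Big]-\lambda.$$

We claim that

$$\liminf_nN_nJ_n\ge\int\min_{a>0}\big(\beta\,r\,a^{-s}+\lambda a\big)\,d\gamma-\lambda.\tag{12}$$

In case (N), each $\phi_{y^n}$ is nonnegative and nonincreasing. Hence (11) implies that the lower limit of the minimum is at least the minimum of the limit. Fatou's lemma, together with the convergence of $Z$ to $Z_0$ in law, gives (12).

In case (S), $\psi(F,a)$ is affine for $a\le e^F$ and zero beyond. The minimum therefore equals $\sqrt n\,\min\{r_ne^{-su},\lambda e^u\}$. Apply Lemma A.2 under $Q^n$ on compact sets of $(Z,u)$, where the convergence of $r_n$ is uniform. Then (12) follows from the identity

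$$\int\min\{re^{-su},\lambda e^u\}\,du=\min_{a>0}\Big(\frac{r\,a^{-s}}s+\lambda a\Big).$$

Choose $\lambda$ so that the pointwise minimiser in (12) has $\gamma$-integral $1$. By (10), the right side of (12) is then $\beta\|r\|$. Finally, the members of $\Pi$ with support $\mathcal U$ are dense in $\Pi$, and $\chi$ may be concentrated near zero. The functions $r$ obtained above therefore approximate, in $L^1(\gamma)$, every member of the convex hull in (9). Hence $\liminf_nN_nJ_n\ge\beta A$. $\square$

In two important cases, (9) can be evaluated. Write

$$\Upsilon(\lambda)=\lambda^{s/2}\Big(\frac{1+s}{1+s\lambda}\Big)^{(1+s)/2}.$$

We have $\Upsilon\le1$, with equality only at $\lambda=1$, and $\Upsilon(\lambda)\to0$ as $\lambda\to\infty$.

**Theorem 5.3.** *Let $C<R<I_{\max}$, and let $W$ be nonlattice at rate $R$.*

*(a) Suppose that $W$ is symmetric. Under the uniform input and the channel $V$, let $\sigma^2=\mathrm{Var}(i(X,Y))$ and $\eta=\mathbb E[\mathrm{Var}(i(X,Y)\mid Y)]/\sigma^2$. Then*

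$$\epsilon^*\big(\lfloor e^{nR}\rfloor,W^{\otimes n}\big)\sim\begin{cases}\dfrac{\Upsilon(\eta)}{s(1+s)}\,(2\pi n\sigma^2)^{-1/2}\,e^{-nE(R)}&\text{in case (N)},\\[2ex]\dfrac1s\,(2\pi n\sigma^2)^{-(1+s)/2}\,e^{-nE(R)}&\text{in case (S)}.\end{cases}$$

*(b) Suppose that $\Pi=\{P\}$ and $\mathcal U=\mathcal T$, as is always true for binary inputs. For a covariance matrix $\Gamma$ on the linear space $\mathcal H$, let $(S,T)$ be centred Gaussian with covariance*

$$\sum_xP(x)\Sigma_x+\sum_{x,x'}\Gamma_{xx'}\,m_xm_{x'}^{\mathsf T}.$$

*Let $|\gamma|$ be the total mass of $\gamma$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\mathrm{Cov}(S\mid T)$ relative to the covariance of $\gamma/|\gamma|$, on the support of $\gamma$. Then*

$$A=\max_{\Gamma\succeq0}\ \frac{|\gamma|^s}{\sqrt{2\pi\,\mathrm{Var}(T)}}\ \prod_j\Upsilon(\lambda_j).$$

*Proof.* We start with (b). Let $r_\Gamma$ be the average of $r_{P,h}$ over $h\sim\mathcal N(0,\Gamma)$. A Gaussian integration shows that $\|r_\Gamma\|$ is the expression being maximised. So $A$ is at least its supremum.

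Next we show that the supremum is attained. The map $h\mapsto\sum_xh_xm_x$ is injective on $\mathcal H$, since $\Pi$ is a single point. Let $\Gamma\to\infty$. If $\mathrm{Var}(T)\to\infty$, then $\|r_\Gamma\|\to0$. If $\mathrm{Var}(T)$ stays bounded, some coordinate of the part of $S$ due to $h$ has unbounded variance. Its correlation with $T$ stays bounded away from $\pm1$, because $T$ contains a nondegenerate term independent of $h$. Thus some $\lambda_j\to\infty$, and again $\|r_\Gamma\|\to0$.

Let $\Gamma_*$ be a maximiser, and let $G$ be the minimiser in (10) for $r_{\Gamma_*}$. The Gaussian integral $\Phi(h)=\int G^{-s}\,d\nu_{P,h}$ has the finite average $\|r_{\Gamma_*}\|$ under $\mathcal N(0,\Gamma_*)$. It is therefore finite for every $h$, and

$$\Phi(h)=\Phi(0)\exp\big(\tfrac12h^{\mathsf T}Bh\big)$$

for a symmetric matrix $B$. Differentiating (9) shows that, at $\Gamma_*$, the function $\|r_\Gamma\|$ has the same gradient as

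$$\int G^{-s}r_\Gamma\,d\gamma=\Phi(0)\det(I-\Gamma B)^{-1/2}.$$

This gradient is a positive multiple of $B'=B(I-\Gamma_*B)^{-1}$. Optimality over the positive semidefinite cone gives $B'\preceq0$ and $\Gamma_*B'=0$. Hence $\Gamma_*B=0$ and $B=B'\preceq0$. Thus $\Phi(h)\le\Phi(0)=\|r_{\Gamma_*}\|$ for all $h$, and (10) yields $A\le\|r_{\Gamma_*}\|$.

For binary inputs, $\Pi$ is an affine section of a segment and contains neither endpoint, by Lemma 2.1. So the hypotheses of (b) hold.

For (a), let $P$ be uniform, and let $r$ be the average of $r_{P,h}$ over $h\sim\mathcal N(0,\mathrm{diag}(P)-PP^{\mathsf T})$. The corresponding Gaussian vector has $S\sim Z_0$, and given $S$ we have $T\sim\mathcal N(\langle f,S\rangle,\eta\sigma^2)$. In case (N), $r$ depends only on $\langle f,z\rangle$, and $\|r\|=\Upsilon(\eta)/\sqrt{2\pi\sigma^2}$. In case (S), $r=1$ and $\|r\|=(2\pi\sigma^2)^{-(1+s)/2}$.

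In both cases the minimiser $G$ in (10) depends only on $\langle f,z\rangle$. By Remark 2.1, $\int G^{-s}d\nu_{P',h}$ is the same for all $P'\in\Pi$ and $h\in\mathcal H$, so it equals $\|r\|$. Therefore $A=\|r\|$, and Theorem 5.2 completes the proof. $\square$

## 6 Conclusions

We have determined the optimal simulation error up to a constant factor for every discrete memoryless channel, at every rate strictly between capacity and max-information. For nonlattice channels we have determined it up to a factor $1+o(1)$. Without symmetry, singularity must be tested on the tight and used inputs at the given rate, and a third class of channels appears.

We have not evaluated the constant for channels outside Definition 5.1. For those, Theorem 4.3 still gives the error to exponentially small relative accuracy through a linear program, whose size is polynomial in $n$ after reduction to types. The endpoint $R=I_{\max}$, and the corresponding question for the success probability below capacity, are not treated here.

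## Statement on the use of AI

This paper, including its proofs, was written by an AI system.

## References

[1] V. Lungu, A. B. Wagner and I. Kontoyiannis. Fine asymptotics for approximate simulation of symmetric channels. arXiv:2610.15877, 2026.

[2] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*, 48, 2002.

[3] M. X. Cao, N. Ramakrishnan, M. Berta and M. Tomamichel. Channel simulation: Finite blocklengths and broadcast channels. arXiv:2212.11666.

[4] A. Oufkir, M. X. Cao, H.-C. Cheng and M. Berta. Exponents for shared randomness-assisted channel simulation. arXiv:2410.07051.

[5] T. S. Cubitt, D. Leung, W. Matthews and A. Winter. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory*, 57, 2011.

[6] Y. Altuğ and A. B. Wagner. On exact asymptotics of the error probability in channel coding: Symmetric channels. arXiv:1908.11419.

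[7] S. M. Sriramu and A. B. Wagner. Optimal redundancy in exact channel synthesis. *Proc. IEEE ISIT*, 2024.

[8] A. Oufkir, O. Fawzi and M. Berta. Optimality of meta-converse for channel simulation. arXiv:2410.08140.

[9] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

[10] Z. Sun et al. SpecTr: Fast speculative decoding via optimal transport. *Proc. NeurIPS*, 2023.

[11] Z. Hu et al. Towards optimal multi-draft speculative decoding. *Proc. ICLR*, 2025.

[12] Y. Polyanskiy. Saddle point in the minimax converse for channel coding. *IEEE Trans. Inf. Theory*, 59, 2013.

[13] M. Tomamichel and V. Y. F. Tan. A tight upper bound for the third-order asymptotics for most discrete memoryless channels. arXiv:1212.3689.

[14] P. Moulin. The log-volume of optimal codes for memoryless channels, asymptotically within a few nats. arXiv:1311.0181.

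[15] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31, 1960.

[16] B. Nakiboğlu. The Rényi capacity and center. *IEEE Trans. Inf. Theory*, 65, 2019.

[17] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[18] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39, 1953.

[19] V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[20] L. Breiman. *Probability*. Addison-Wesley, 1968.

## A Appendix: Additional lemmas

*Proof of Lemma 2.1.* Write $\Lambda(s,Q)$ to show the dependence on the pair. We have $\min_Q\Lambda(s,Q)=sC_{1+s}$. Since $C<R<C_\infty$, the function $\Lambda(s,Q)-sR$ attains its minimum $-E(R)<0$ at some $s\in(0,\infty)$. The minimising $Q$ has full support, since otherwise $\Lambda=\infty$.

At an interior minimum of a maximum of finitely many smooth functions, some convex combination $P$ of the active gradients vanishes. The derivative in $s$ gives $\mathbb E_{P\cdot V}[i]=R$. The derivatives in $Q$ show that $PV/Q$ is constant. Thus $P\in\Pi$.

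Conversely, take any $(s,Q)$ and any $P\in\mathcal P(\mathcal T)$ with $PV=Q$. Gibbs' variational inequality states that

$$\Lambda_x(s',Q')\ge s'\,\mathbb E_{V_x}\Big[\log\frac{W_x}{Q'}\Big]-D(V_x\|W_x),$$

with equality only if $V_x$ is the tilted row for $(s',Q')$. Since $D(V_x\|W_x)=s\,\mathbb E_{V_x}[i]-\Lambda_x$, averaging over $P$ gives

$$\Lambda(s',Q')\ge\Lambda(s,Q)+(s'-s)\,\mathbb E_{P\cdot V}[i]+s'D(Q\|Q').\tag{13}$$

If $P\in\Pi$, it follows that $(s,Q)$ is a minimiser, and that $\sum_xP(x)D(V_x\|W_x)=E(R)>0$. So $P$ charges a non-flat input $x$. By (13), any minimiser $(s',Q')$ has $Q'=Q$ and the same tilted row at $x$, which forces $s'=s$.

The maximiser in (1) is therefore unique, and $E'(R)=s$. Finally, $P$ is not a point mass, because $V_x=Q$ would make $x$ flat. $\square$

**Lemma A.1.** *Let $(a_j,b_j)\in\mathbb R\times\mathbb R^k$, $j\le n$, be independent pairs with $|a_j|\le K$. Let $\sigma^2$ be the variance of $\sum_ja_j$.*

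*(i) For every $K'$ there are $c$ and $K_0$ such that $\mathbb P(\sum_ja_j\in I)\ge c|I|/\sigma$ for every interval $I$ of length $|I|\ge K_0$ that lies within $K'\sigma$ of the mean.*

*(ii) Suppose that $\sigma^2\ge cn$, that the $b_j$ are centred, and that $\sum_j\|b_j\|_\infty^2\le K$. For every $p\ge0$ and every unit interval $I$,*

$$\mathbb E\Big[\Big(1+\Big|\sum_jb_j\Big|\Big)^p\ \mathbb I\Big\{\sum_ja_j\in I\Big\}\Big]\le\frac{K_p}{\sqrt n}.$$

*Proof.* By the Berry–Esseen theorem [19], the probability of any interval differs from its Gaussian counterpart by $O(1/\sigma)$. This proves (i), and also (ii) for $p=0$.

For general $p$, split the indices into two sets, each carrying variance at least $cn/3$. Let $S_1,S_2$ be the corresponding sums of the $b_j$. They have bounded moments, by Hoeffding's inequality. Moreover,

$$(1+|S_1+S_2|)^p\le K_p\big[(1+|S_1|)^p+(1+|S_2|)^p\big].$$

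For each of the two terms, condition on its own set of indices and apply the case $p=0$ to the other set. $\square$

The last lemma is local in one coordinate and weak in the others. We follow the method of [20, Chapter 10]. Here $\mathbf i=\sqrt{-1}$.

**Lemma A.2.** *For each $n$, let $(a_j,b_j)\in\mathbb R\times\mathbb R^k$, $j\le n$, be independent pairs, bounded uniformly in $j$ and $n$. Let $t_n$ and $S_n$ be deterministic shifts of $\sum_ja_j$ and $n^{-1/2}\sum_jb_j$. Suppose that the mean and covariance of $(S_n,t_n/\sqrt n)$ converge to those of a Gaussian vector $(S,T)$ with $\mathrm{Var}(T)>0$ and slice $\nu$. Suppose also that, for every compact $\Theta\subset\mathbb R\setminus\{0\}$,*

$$\limsup_n\ \max_{\theta\in\Theta}\ \frac1n\sum_j\big|\mathbb E[e^{\mathbf i\theta a_j}]\big|<1.$$

*If $\varphi$ is a Borel function with $|\varphi(z,t)|\le K/(1+t^2)$ that is continuous $\nu(dz)\,dt$-almost everywhere, then*

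$$\sqrt n\ \mathbb E[\varphi(S_n,t_n)]\to\iint\varphi(z,t)\,\nu(dz)\,dt.$$

*Proof.* Let

$$\omega(t)=\Big(\frac{\sin t}t\Big)^2+\Big(\frac{\sin(t-1)}{t-1}\Big)^2.$$

This function lies between two positive multiples of $1/(1+t^2)$. Also $\omega(t)=\int\hat\omega(\theta)e^{\mathbf i\theta t}d\theta$, with $\hat\omega$ continuous and compactly supported. The finite measure $\sqrt n\,\omega(t)\,\mathbb P(S_n\in dz,\,t_n\in dt)$ has, at $(\zeta,\theta_0)$, the Fourier transform

$$\sqrt n\int\hat\omega(\theta-\theta_0)\ \mathbb E\big[e^{\mathbf i\langle\zeta,S_n\rangle+\mathbf i\theta t_n}\big]\,d\theta.$$

The modulus of the expectation is a product of $n$ factors, and $\zeta$ changes each factor by $O(n^{-1/2})$. Fix a small $\theta_1>0$. On the part of the support where $|\theta|\ge\theta_1$, the product is exponentially small, by the hypothesis and the arithmetic–geometric mean inequality.

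For $|\theta|\le\theta_1$, the $j$th factor is at most $\exp\big(-\frac14\mathrm{Var}(\theta a_j+\langle\zeta,b_j\rangle/\sqrt n)\big)$. The product is then at most $K_\zeta e^{-cn\theta^2}$. After rescaling $\theta$ by $\sqrt n$, the central limit theorem and dominated convergence show that the transform tends to

$$\hat\omega(-\theta_0)\int\mathbb E\big[e^{\mathbf i\langle\zeta,S\rangle+\mathbf i\theta T}\big]\,d\theta=\int e^{\mathbf i\langle\zeta,z\rangle}\,\nu(dz)\int\omega(t)\,e^{\mathbf i\theta_0t}\,dt.$$

By Lévy's continuity theorem, the measures converge weakly to $\nu(dz)\,\omega(t)\,dt$. Integrating the bounded function $\varphi/\omega$ proves the claim. $\square$
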